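# Dimension-Free Discretization of Existence-Constrained and Nested Min-Max Programs with Few Quadratic Functions over Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study existence-constrained semi-infinite programs, and nested min-max programs with any fixed number of levels, that are defined by a fixed number of quadratic functions on ellipsoidal host sets. No convexity or concavity is assumed, and every level may have arbitrarily many variables. Discretization by points can require exponentially many points on this class. We show that a finite family of affine decision rules approximates the optimal value within a tolerance ε, measured relative to the norms of the quadratic functions, and that the size of this family does not depend on the number of variables. The resulting algorithm takes time polynomial in the input length, multiplied by a factor that is singly exponential in a power of 1/ε for two levels and doubly exponential for every fixed number of levels from three on. Under the exponential time hypothesis, neither exponential can be removed. Thus the third level costs one more exponential than the second, and further levels add none. For existence-constrained programs with a near-optimal Slater point, the algorithm returns a feasible point together with a valid lower bound. The proof rests on a locality theorem: every value function is approximately determined by a number of quadratic forms that is independent of the dimension.

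**Keywords** Semi-infinite programming · Multi-level programming · Nonconvex quadratic programming · Decision rules · Computational complexity

**Mathematics Subject Classification** 90C34 · 90C26 · 90C20 · 90C47 · 90C60

## 1 Introduction

An existence-constrained semi-infinite program (ESIP) asks for the cheapest decision $x$ such that every scenario $y$ admits a recourse action $z$ satisfying given inequalities. This structure underlies flexible process design [2] and adjustable robust optimization [3]. Each further round of uncertainty and recourse adds two levels.

Djelassi and Mitsos [1] give the first algorithm that solves ESIPs globally without convexity assumptions. It extends the adaptive discretization of Blankenship and Falk [4] and terminates finitely with a feasible point. They observe that their subproblems gain variables and constraints with every discretization point, and they expect instances that need many points to cause tractability problems. This raises two questions. Must a discretization grow with the number of variables? And how much does the third level, or any later one, inherently cost?

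The general iteration bounds for discretization methods are exponential in the dimension [5, 6]. For discretization by points this is unavoidable, even with a quadratic objective and one bilinear constraint (Proposition 2.2). Some structure is also needed for any polynomial bound, since already linear robust programs are hard in general; see [7].

For single-level programs, a well-known nonconvex class escapes the dependence on the dimension. Barvinok [8], Grigoriev and Pasechnik [9], and Bienstock [10] give polynomial algorithms for problems with a fixed number of quadratic functions in arbitrarily many variables. These algorithms treat one block of quantifiers. Basu and Zell [11] compute topological invariants of projections of such sets and note that efficient quantifier elimination is not known for them. Solovay et al. [12] decide sentences with alternating quantifiers over inner product spaces, which covers quadratic functions built only from inner products of the variable blocks. Quantifier elimination for Hilbert spaces equipped with operators is known in continuous logic [13, 14], as a qualitative statement. To our knowledge, no algorithm polynomial in the dimension was known for general nonconvex programs with few quadratic functions and two or more levels.

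Here, we give such an algorithm for every fixed number $k$ of levels and every fixed number $m$ of quadratic functions. The host sets are ellipsoids, the functions are normalized, and the error $\varepsilon$ is additive. The running time is a polynomial in the input length, of absolute degree, times the factor in the following table, where $c=c(k,m)$.

| Levels | Sufficient factor (Theorem 3.2) | Insufficient factor for $m=9$ (Theorem 4.1) |
|---|---|---|
| $k=2$ | $\exp(\varepsilon^{-c})$ | $\exp(\varepsilon^{-1/50})$ |
| each $k\ge3$ | $\exp\exp(\varepsilon^{-c})$ | $\exp\exp(\varepsilon^{-1/50})$ |

The last column assumes the exponential time hypothesis (ETH) [15]. Measured by the number of exponentials, the three levels of an ESIP are therefore strictly harder than two levels and as hard as any fixed number. For ESIPs, Theorem 3.3 adds guaranteed feasibility under a Slater condition. The constraints of each level may depend on all earlier variables. The constants are far too large for computation, so the results classify complexity and do not provide a practical solver.

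The algorithm replaces discretization points by affine decision rules. Affine rules [3], finite menus of decisions [16], and discretization points that move with the upper-level variables [6, 17] are established ideas. What is new is a guarantee that is independent of the dimension on all levels. Eliminating the levels one at a time would add an exponential with each level. We avoid this through a locality theorem (Theorem 3.1). It is a quantitative counterpart of the quantifier elimination in [13], and it is modeled on Hanf locality [18] and its use for graphs of bounded degree [19]. Its proof borrows the gradual cutoff of Berg [20], the Möbius transformation from Harris's proof of the Russo–Dye theorem [21], and the back-and-forth method of model theory.

Section 2 collects definitions and assumptions. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Sect. 5 concludes.

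## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1** (*Notation*) The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $[A,B]=AB-BA$. Given $k$ levels with $n_1,\dots,n_k$ variables, let
$$K=k+1,\qquad \mathcal H=\mathbb R\times\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k},\qquad e=(1,0,\dots,0).$$
Let $P_0,\dots,P_k$ be the projectors onto the factors. A matrix is *block diagonal* if it commutes with all $P_i$. The unit ball of the range of $P_i$ is $\mathcal B_i$. The set of *histories* up to level $i$ is
$$\mathcal U_i=e+\mathcal B_1+\dots+\mathcal B_i .$$
Every history satisfies $|u|^2\le K$. A quadratic function of the variables is written as $v^\top Qv$, with $v\in\mathcal U_k$ and $Q$ symmetric. It is *normalized* if $\|Q\|\le1$.

Running times count bit operations. The symbol poly denotes a polynomial of absolute degree in the encoding length of the input matrices, stored densely. Constants in $O(\cdot)$ are absolute, whereas $c$ denotes constants depending only on $k$ and $m$. Tolerances $\varepsilon,\delta$ passed to a construction are reciprocals of integers and at most $1/2$.

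**Definition 2.2** (*Nested min-max program*) Let $q(v)=(v^\top Q_jv)_{j=1}^m$, let $F:\mathbb R^m\to\mathbb R$, and let each $\operatorname{opt}_i$ be min or max. The value functions are
$$V_k(v)=F(q(v)),\qquad V_{i-1}(u)=\operatorname{opt}_i\{V_i(u+x):x\in\mathcal B_i\}\quad(u\in\mathcal U_{i-1}).\tag{NMP}$$
The optimal value is $V_0(e)$.

**Definition 2.3** (*ESIP*) For $k=3$, we consider
$$f^*=\inf_{x\in\mathcal B_1}f(x)\quad\text{s.t.}\quad h^u(x)\le0,\quad\forall y\in\mathcal Y(x)\ \exists z\in\mathcal B_3:\ g(x,y,z)\le0,\tag{ESIP}$$
where $\mathcal Y(x)=\{y\in\mathcal B_2:h^m(x,y)\le0\}$. The functions $h^u,h^m,g$ are vector-valued, and all lower-level constraints are included in $g$. The scalar components of $f,h^u,h^m,g$ form the vector $q$. With $\max\emptyset=-\infty$ and $\min\emptyset=\infty$, define
$$G(x)=\max_{y\in\mathcal B_2}\min_{z\in\mathcal B_3}\max\Big\{\max_jh^u_j(x),\ \min\big\{-\max_jh^m_j(x,y),\ \max_jg_j(x,y,z)\big\}\Big\}$$
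and
$$f_t=\min\{f(x):x\in\mathcal B_1,\ G(x)\le t\}.$$

Thus $G(x)=V_1(e+x)$ for a function $F$ composed of minima, maxima, and sign changes.

**Definition 2.4** (*Decision rules*) A *rule* for level $i$ is a linear map $\Lambda$ from $\mathcal H$ to the range of $P_i$. On $\mathcal U_{i-1}$ it is an affine function of the earlier variables. Finite families $\mathcal R_1,\dots,\mathcal R_k$ of rules define the sets
$$\mathcal D_i(u)=\{\Lambda u:\Lambda\in\mathcal R_i\}\cap\mathcal B_i$$
and the discretized value functions
$$\hat V_k=V_k,\qquad\hat V_{i-1}(u)=\operatorname{opt}_i\{\hat V_i(u+x):x\in\mathcal D_i(u)\}.\tag{DP}$$

**Definition 2.5** (*Tests*) Let $\mathcal T$ be a finite set of symmetric matrices of norm at most one. Two histories $u,u'$ are *$(\mathcal T,\delta)$-close* if
$$|u^\top Bu-u'^\top Bu'|\le\delta\quad\text{for all }B\in\mathcal T.$$
The pair $(\mathcal T,\delta)$ is an *$\varepsilon$-test for level $i$* if $\mathcal T$ contains all $Q_j$, $\delta\le\varepsilon$, and all close $u,u'\in\mathcal U_i$ satisfy $|V_i(u)-V_i(u')|\le\varepsilon$. This must hold for every choice of the $\operatorname{opt}_l$ and every $F$ that satisfies Assumption 2 below.

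### 2.2 Assumptions

**Assumption 1** (*Defining functions*) The matrices $Q_1,\dots,Q_m$ are rational and symmetric, and $\|Q_j\|\le1$.

Ellipsoids given as rational affine images of unit balls are covered by substitution. The norm bound is a choice of scale. Up to a factor depending only on $k$, the number $\|Q_j\|$ is the maximum of $|q_j|$ on the host sets.

**Assumption 2** (*Outer function*) The function $F$ is 1-Lipschitz with respect to the maximum norm.

The function $F$ of Definition 2.3 satisfies Assumption 2. The next assumption is needed only to generate feasible points of (ESIP) with a given optimality tolerance $\varepsilon^f>0$.

**Assumption 3** (*Slater point*) Either $f_0=\infty$, or some $x^S\in\mathcal B_1$ satisfies $G(x^S)<0$ and $f(x^S)<f_0+\varepsilon^f$.

This corresponds to Assumption 3 of [1], except that strictness is required of all constraints and the point is compared with $f_0$. If $h^m$ is absent, then $f_0=f^*$.

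**Proposition 2.1** *If $G(x)<0$, then $x$ is feasible in (ESIP). If $x$ is feasible, then $G(x)\le0$. Moreover, $f_t$ is nonincreasing in $t$, and $f_t\to f_0\le f^*$ as $t\downarrow0$.*

*Proof* The term $-\max_jh_j^m(x,y)$ is nonnegative exactly when $y\in\mathcal Y(x)$. This gives both implications, and hence $f_0\le f^*$. Monotonicity is clear. The limit follows from continuity of $f$ and $G$ and compactness of $\mathcal B_1$. □

The lower bounding program of [1] replaces $\mathcal Y$ by finitely many points. No choice of these points avoids exponential growth.

**Proposition 2.2** *Let $n_1=n_2=n$, $f(x)=-|x|^2$, and $g=x^\top y-\frac12$, with no other constraints. Then $f^*=-\frac14$. If $\mathcal B_2$ is replaced by fewer than $\exp(n/8)$ of its points, the optimal value becomes $-1$.*

*Proof* The feasible set is the ball of radius $\frac12$. Each point $y$ excludes at most the fraction $\exp(-n/8)$ of the unit sphere [22, Lemma 2.2]. Hence some unit vector remains feasible. □

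## 3 Solution Algorithm

The algorithm forms a test for each level, converts the test into rules, and evaluates (DP) by enumeration. Assumptions 1 and 2 hold throughout this section.

### 3.1 Subproblems

The basic subproblem is to reproduce all values of a quadratic map by rules that are affine in its linear terms. As in [9], Lagrange multipliers are used to eliminate variables. We round the multipliers and recurse on the subspace where elimination would be ill-conditioned.

**Lemma 3.1** *Let $C_1,\dots,C_M$ be rational symmetric $n\times n$ matrices of norm at most one. Call $b=(b_1,\dots,b_M)\in(\mathbb R^n)^M$ admissible if all $|b_j|\le1$, and put $\varphi_j(z)=z^\top C_jz+2b_j^\top z$. In time $(2M/\delta)^{O(M^2)}\cdot\mathrm{poly}$, one can compute $(2M/\delta)^{O(M^2)}$ affine maps $r:(\mathbb R^n)^M\to\mathbb R^n$ with the following properties.*

1. *Every map satisfies $|r(b)|\le(2M/\delta)^{O(M)}$ for admissible $b$.*
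2. *For every admissible $b$ and every $|\bar z|\le1$, some map satisfies $|r(b)|\le1$ and $|\varphi_j(r(b))-\varphi_j(\bar z)|\le\delta$ for all $j$.*

*Proof* Add $C_0=I$ and $b_0=0$, so that $\varphi=(\varphi_0,\dots,\varphi_M)$ has $J=M+1$ components and $\varphi_0(z)=|z|^2$. Write $C(\lambda)=\sum_j\lambda_jC_j$ and $b(\lambda)=\sum_j\lambda_jb_j$. Both have norm at most $\sqrt J|\lambda|$. Put
$$\sigma=\frac{\delta}{500J^2},\qquad\gamma=\frac{\sigma^2}{8J}.$$

*Construction.* We build a tree of depth at most $J$. A node is a pair $(\mathcal E,r)$, where $\mathcal E$ is a subspace with an orthonormal basis and $r$ is an affine map with values in $\mathcal E^\perp$. The root is $(\mathbb R^n,0)$.

Consider a node of depth less than $J$ with $\mathcal E\ne\{0\}$. Let $a$ be its first basis vector and $\mathcal E^\circ=\mathcal E\cap a^\perp$. The node has one child for each $\hat\lambda$ in a $\gamma$-net of the unit ball of $\mathbb R^J$ and each $\hat\tau$ in a $\gamma$-net of $[-2,2]$.

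To define this child, choose an orthonormal basis of $\mathcal E^\circ$ in which the compression of $C(\hat\lambda)$ to $\mathcal E^\circ$ is within $\gamma$ in norm of a diagonal matrix $\Delta$. Let $\mathcal E^+$ be spanned by the basis vectors with $|\Delta_{ii}|>\sigma$, and $\mathcal E^-$ by the others. Denote the projectors by $P^\pm$. The child is $(\mathcal E^-,r')$, where
$$r'(b)=r(b)+\hat\tau a-\Delta^{-1}P^+\big(C(\hat\lambda)(r(b)+\hat\tau a)+b(\hat\lambda)\big)\tag{1}$$
and the inverse is taken on $\mathcal E^+$. We output the maps of all nodes with $\mathcal E=\{0\}$.

Each node has $(J/\delta)^{O(J)}$ children, which gives the number of maps. Property 1 follows from $|r'(b)|\le(|r(b)|+3)(1+\sqrt J/\sigma)$.

*Proof of property 2.* Fix $b$ and $\bar z$, and let $z_0=(1-\delta/8)\bar z$. We descend the tree. At a node $(\mathcal E,r)$ of depth $l$, write $\mathcal A_l=r(b)+\mathcal E$. We maintain a point $z_l\in\mathcal A_l$ and orthonormal vectors $\lambda^1,\dots,\lambda^l\in\mathbb R^J$ such that

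- (a) $|\varphi(z_l)-\varphi(z_0)|\le62\,lJ\sigma$;
- (b) each function $(\lambda^i)^\top\varphi$ varies by at most $56\sigma$ on $\{z\in\mathcal A_l:|z|\le2\}$.

Since $62J^2\sigma\le\delta/8$, condition (a) gives $|z_l|\le1$. Each $\varphi_j$ is 4-Lipschitz on the unit ball, so (a) also gives $|\varphi_j(z_l)-\varphi_j(\bar z)|\le\delta$. If $\mathcal E=\{0\}$, then $z_l=r(b)$ and we are done.

Suppose that $\mathcal E\neq\{0\}$. Let $\Pi$ project onto the orthogonal complement of $\lambda^1,\dots,\lambda^l$, and consider the nonempty compact set
$$\mathcal S=\{z\in\mathcal A_l:|z|\le2,\ \Pi\varphi(z)=\Pi\varphi(z_l)\}.$$
By (b), every $z\in\mathcal S$ satisfies
$$|\varphi(z)-\varphi(z_l)|\le56J\sigma,\qquad\text{and hence}\qquad|z|^2<2.\tag{2}$$
If $l=J$, then $\Pi=0$ and $\mathcal S$ contains a point of norm 2, contrary to (2). Thus $l<J$.

Let $z^*$ maximize $a^\top z$ on $\mathcal S$. The norm constraint is inactive by (2). The Fritz John conditions give $(\mu,\lambda)\ne0$, with $\lambda$ in the range of $\Pi$, such that $\mu a+C(\lambda)z^*+b(\lambda)$ is orthogonal to $\mathcal E$. If $\lambda=0$, then also $\mu=0$. We may therefore take $|\lambda|=1$, and
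$$C(\lambda)z^*+b(\lambda)\perp\mathcal E^\circ.\tag{3}$$
Set $\lambda^{l+1}=\lambda$. Write $z^*=r(b)+\tau a+w$ with $w\in\mathcal E^\circ$, so that $|\tau|,|w|\le2$. Pass to a child with $|\hat\lambda-\lambda|\le\gamma$ and $|\hat\tau-\tau|\le\gamma$.

In (3), replacing $\lambda$ by $\hat\lambda$ causes an error of at most $3\sqrt J\gamma$. Replacing $\tau$ by $\hat\tau$ adds at most $\sqrt J\gamma$, and replacing the compression by $\Delta$ adds at most $2\gamma$. Therefore
$$\big|\Delta P^+w+P^+\big(C(\hat\lambda)(r(b)+\hat\tau a)+b(\hat\lambda)\big)\big|\le6\sqrt J\gamma.$$
By (1), the point $z_{l+1}=r'(b)+P^-w$ satisfies
$$|z_{l+1}-z^*|\le\gamma+6\sqrt J\gamma/\sigma\le\sigma/\sqrt J.$$
Each $\varphi_j$ is 6-Lipschitz on the ball of radius 2. Together with (2), this proves (a) for $l+1$.

Since $\mathcal A_{l+1}\subseteq\mathcal A_l$, condition (b) need only be checked for $\lambda$. Let $h\in\mathcal E^-$ with $|h|\le4$. By (3),
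$$\begin{aligned}|\lambda^\top\varphi(z_{l+1}+h)-\lambda^\top\varphi(z_{l+1})|&=|2h^\top C(\lambda)(z_{l+1}-z^*)+h^\top C(\lambda)h|\\&\le8\sigma+16(\sigma+\gamma+\sqrt J\gamma)\le28\sigma.\end{aligned}$$
This proves (b) for $l+1$.

*Running time.* Take the nets on rational grids. Each change of basis is found by $O(n^2\log(nJ/\gamma))$ steps of the classical Jacobi method [23]. Rounding the tangent of half of each rotation angle to $O(\log(nJ/\gamma))$ bits gives the required accuracy and keeps the rotations rational and exactly orthogonal. The entries of $\Delta$ are rounded likewise. These precisions do not depend on the depth, so all encoding lengths are polynomial in $J$, $\log(1/\delta)$, and the input length. □

**Lemma 3.2** *Let $\mathcal T$ consist of $M$ rational symmetric matrices of norm at most one. In time $(KM/\delta)^{O(M^2)}\cdot\mathrm{poly}$, one can compute $(KM/\delta)^{O(M^2)}$ rules for level $i$, each of norm $(KM/\delta)^{O(M)}$, with the following property. For all $u\in\mathcal U_{i-1}$ and $x\in\mathcal B_i$, some rule has $\Lambda u\in\mathcal B_i$ and makes $u+x$ and $u+\Lambda u$ $(\mathcal T,\delta)$-close.*

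*Proof* For $B\in\mathcal T$, we have
$$(u+x)^\top B(u+x)=u^\top Bu+x^\top P_iBP_ix+2(P_iBu)^\top x.$$
Apply Lemma 3.1 to the matrices $P_iBP_i/K$ with tolerance $\delta/K$. The tuple $b(u)=(P_iBu/K)_{B\in\mathcal T}$ is admissible whenever $|u|\le K$. Each map $r$ gives the rule $\Lambda u=r(b(u))-r(0)+(e^\top u)\,r(0)$, which equals $r(b(u))$ on histories. □

It remains to find small tests. For level $k$, the pair $(\{Q_1,\dots,Q_m\},\varepsilon)$ is an $\varepsilon$-test by Assumption 2. A test for level $k-1$ is obtained by substituting the rules of level $k$.

**Lemma 3.3** *An $\varepsilon$-test for level $k-1$, with at most $\varepsilon^{-c}$ matrices and tolerance at least $\varepsilon^c$, can be computed in time $\varepsilon^{-c}\cdot\mathrm{poly}$.*

*Proof* Apply Lemma 3.2 to $\{Q_1,\dots,Q_m\}$ on level $k$ with $\delta=\varepsilon/(4K)$. For all resulting rules, form the matrices
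$$\Lambda^\top\Lambda,\qquad(I+\Lambda)^\top Q_j(I+\Lambda)\quad(j=1,\dots,m).$$
Let $\Gamma\le\varepsilon^{-c}$ be a positive integer that bounds their norms. The test consists of these matrices divided by $\Gamma$, together with the $Q_j$. Its tolerance is $\delta/\Gamma$.

Let $u,u'\in\mathcal U_{k-1}$ be close, and let $z\in\mathcal B_k$. Choose $\Lambda$ for $(u,z)$ as in Lemma 3.2. Then $|\Lambda u'|^2\le1+\delta$, so some $z'\in\mathcal B_k$ satisfies $|z'-\Lambda u'|\le\delta/2$. Along the sequence
$$u+z,\quad u+\Lambda u,\quad u'+\Lambda u',\quad u'+z',$$
each $q_j$ changes by at most $\delta+\delta+2K\delta\le\varepsilon$ in total. The same holds with $u$ and $u'$ exchanged. Hence $|V_{k-1}(u)-V_{k-1}(u')|\le\varepsilon$. □

For the earlier levels we use a different test. Let $A_1,\dots,A_s$, with $s=m+K\ge3$, list the matrices $Q_1,\dots,Q_m,P_0,\dots,P_k$. For a word $w=j_1\cdots j_l$ of length $|w|=l$, let $A_w=A_{j_1}\cdots A_{j_l}$, with $A_\emptyset=I$. We call $u^\top A_wu$ a *moment* of $u$. The *moment test of degree $d$* is $(\mathcal M_d,s^{-d})$, where
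$$\mathcal M_d=\{\tfrac12(A_w+A_w^\top):|w|\le d\}.$$
Theorem 3.1 will show that it is an $\varepsilon$-test for every level if the degree is
$$d(k,\varepsilon)=3\,\big\lceil(150K^2/\varepsilon)^2\big\rceil^{4k+6}.\tag{4}$$
For fixed $k$, this degree is polynomial in $1/\varepsilon$.

### 3.2 Algorithm Statement

For a tolerance $\varepsilon$, the *discretization procedure* forms an $(\varepsilon/k)$-test for each level. It uses the matrices $Q_j$ on level $k$, Lemma 3.3 on level $k-1$, and the moment test of degree $d(k,\varepsilon/k)$ on all other levels. It then applies Lemma 3.2 to each test to obtain $\mathcal R_1,\dots,\mathcal R_k$.

For (NMP), we return $\hat V_0(e)$. For (ESIP), we use the following loop.

> **Algorithm 1** (ESIP algorithm with optimality tolerance $\varepsilon^f>0$)
>
> 1. Set $\varepsilon\leftarrow1/2$.
> 2. Run the discretization procedure with tolerance $\varepsilon$.
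> 3. Compute $\hat G(x)=\hat V_1(e+x)$ for all $x\in\mathcal D_1(e)$ by enumeration.
> 4. Set $LBD\leftarrow\min\{f(x):x\in\mathcal D_1(e),\ \hat G(x)\le2\varepsilon\}-\varepsilon$.
> 5. If $LBD=\infty$, report infeasibility and stop.
> 6. Set $UBD\leftarrow\min\{f(x):x\in\mathcal D_1(e),\ \hat G(x)<-\varepsilon\}$, and let $x^*$ be a minimizer if there is one.
> 7. If $UBD-LBD\le\varepsilon^f$, return $x^*$ and $LBD$ and stop.
> 8. Set $\varepsilon\leftarrow\varepsilon/2$ and go to Line 2.

### 3.3 Proof of Convergence

Suppose that a block diagonal orthogonal matrix commutes with all $Q_j$ and maps $u$ to $u'$. It then transfers every continuation of $u$ to a continuation of $u'$, so $V_i(u)=V_i(u')$. We show in three steps that close moments provide a sufficient substitute for such a symmetry.

**From moments to a contraction.** The natural candidate maps $A_wu$ to $A_wu'$. We truncate this map where it is ill-conditioned and average over many truncation thresholds.

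**Lemma 3.4** *Let $L\ge8$ be an integer, $d=3L^2$, and $\eta=20K^2/L$. If the histories $u,u'$ are $(\mathcal M_d,s^{-d})$-close, then some real block diagonal matrix $T$ satisfies*
$$\|T\|\le1,\qquad|Tu-u'|\le\eta,\qquad\|[Q_j,T]\|\le\eta\quad(j=1,\dots,m).\tag{5}$$

*Proof* Let $\theta=s^{-2}$ and $\kappa=\theta/L$. On the real Hilbert space with orthonormal basis $(e_w)$ indexed by all words, define bounded operators into $\mathcal H$ by
$$\Phi e_w=\theta^{|w|}A_wu,\qquad\Phi'e_w=\theta^{|w|}A_wu'.$$
The $(w,w')$ entry of $\Phi^\top\Phi-\Phi'^\top\Phi'$ is $\theta^l$ times a difference of moments of length $l=|w|+|w'|$. There are $(l+1)s^l$ such entries. The difference is at most $s^{-d}$ for $l\le d$ and at most $2s$ for all $l$. In both cases, their squares sum to at most $4(2/3)^ls^{-2d}$. Bounding the spectral norm by the Frobenius norm gives
$$\|\Phi^\top\Phi-\Phi'^\top\Phi'\|\le4s^{-d}\le\kappa^{2L+3}.\tag{6}$$
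The last inequality uses $\kappa\ge s^{-L-2}$ and $d\ge2+(L+2)(2L+3)$.

For $0\le l\le L+1$, let $\Pi_l$ project onto the left singular vectors of $\Phi$ with singular value at least $\kappa^l$. Let $\tilde\Pi$ project onto the right singular vectors with singular value at least $\kappa^{L+1}$. Put $W=\Phi'\tilde\Pi\Phi^+$, where $\Phi^+$ is the pseudoinverse. Then $W\Phi=\Phi'\tilde\Pi$, and (6) yields
$$\|W\|^2\le1+\kappa,\qquad\|\Phi'-W\Phi\|\le(\kappa^{2L+2}+\kappa^{2L+3})^{1/2}\le2\kappa^{L+1}.\tag{7}$$

Fix $A=A_j$, and let $S_j$ be the isometry $e_w\mapsto e_{jw}$. Then $A\Phi=\theta^{-1}\Phi S_j$ and $A\Phi'=\theta^{-1}\Phi'S_j$. A vector $h$ in the range of $\Pi_l$ equals $\Phi a$ for $a=\Phi^+h$, with $|a|\le\kappa^{-l}|h|$ and $Wh=\Phi'a$. Consequently,
$$Ah=\theta^{-1}\Phi S_ja,\qquad[A,W]h=\theta^{-1}(\Phi'-W\Phi)S_ja.$$
These identities imply
$$\|(I-\Pi_{l+1})A\Pi_l\|\le1/L\quad(0\le l\le L),\qquad\|[A,W]\Pi_L\|\le2/L.\tag{8}$$

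Let $N=\frac1L\sum_{l=1}^L\Pi_l$. By (8), the matrix $(I-\Pi_l)A\Pi_l$ is within $2/L$ of
$$(\Pi_{l+1}-\Pi_l)A(\Pi_l-\Pi_{l-1}).$$
The latter matrices have mutually orthogonal row spaces and mutually orthogonal column spaces, so their sum has norm at most one. Since $[A,\Pi_l]$ equals $(I-\Pi_l)A\Pi_l$ minus its transpose, we obtain $\|[A,N]\|\le6/L$.

Put $T_0=WN/(1+\kappa)$. Then $\|T_0\|\le1$, and $N=\Pi_LN$ gives $\|[A,T_0]\|\le8/L$. Since $u=\Phi e_\emptyset$ and $N\Pi_1=\Pi_1$, we have $|Nu-u|\le|(I-\Pi_1)u|\le\kappa$. By (7), $|Wu-u'|\le\kappa$. Hence
$$|T_0u-u'|\le\kappa(2+\sqrt K)\le1/L.$$

Finally, let $T=\sum_iP_iT_0P_i$, so that $\|T\|\le1$. The $P_i$ are among the $A_j$, so $T_0-T=\sum_iP_i[P_i,T_0]$ has norm at most $8K/L$. This gives (5). □

**From a contraction to a unitary matrix.** The matrix $T$ may annihilate later decisions. Over the complex numbers, it can be replaced by an isometry.

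**Lemma 3.5** *Let $0<\eta\le\gamma<1$, let the real block diagonal matrix $T$ satisfy (5), and let $|u|^2\le|u'|^2+\eta$. Then some complex block diagonal unitary matrix $U$ satisfies*
$$|Uu-u'|^2\le5K\gamma,\qquad\|[Q_j,U]\|\le4\eta/\gamma^2\quad(j=1,\dots,m).$$

*Proof* Put $R=(1-\gamma)T$, $D=(I-R^\top R)^{1/2}$, and $D_*=(I-RR^\top)^{1/2}$. For $a\in\mathbb C$ with $|a|=1$, define, following [21],
$$U_a=R+aD_*(I+aR^\top)^{-1}D.$$
This matrix is block diagonal. Since $R^\top D_*=DR^\top$, the matrix
$$\begin{pmatrix}R&D_*\\D&-R^\top\end{pmatrix}$$
is orthogonal. For $w=(I+aR^\top)^{-1}Dh$, it maps $(h,aw)$ to $(U_ah,w)$. Thus $|U_ah|=|h|$, and $U_a$ is unitary.

By the Neumann series, the mean of $U_a$ over the unit circle is $R$. The mean of $|U_au-u'|^2$ is therefore
$$|u|^2+|u'|^2-2(1-\gamma)u'^\top Tu\le\eta+2\gamma|u'|^2+2\eta|u'|\le5K\gamma.$$
Choose $U=U_a$ for which $|U_au-u'|^2$ does not exceed the mean.

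The commutators of $Q_j$ with $R$ and $R^\top$ have norm at most $\eta$. The inverse of $I+aR^\top$ has norm at most $1/\gamma$, so its commutator with $Q_j$ has norm at most $\eta/\gamma^2$. Expanding $D$ in the binomial series and using $\|[Q_j,X^l]\|\le l\|X\|^{l-1}\|[Q_j,X]\|$ gives
$$\|[Q_j,D]\|\le\eta\,(1-\|R\|^2)^{-1/2}\le\eta/\sqrt\gamma.$$
The same bound holds for $D_*$. The product rule now gives $\|[Q_j,U]\|\le\eta+2\eta\gamma^{-3/2}+\eta\gamma^{-2}\le4\eta/\gamma^2$. □

**From a unitary matrix to the value functions.** Decisions must be real. We therefore multiply $U$ by an inverse square root of $U^\top U$. Such a root has a branch cut, which can destroy the commutator bound. We narrow down the position of the cut level by level, so that it stays away from the decisions actually taken.

**Lemma 3.6** *Let $u,u'\in\mathcal U_i$, and let $U$ be block diagonal and unitary with $|Uu-u'|\le\alpha$ and $\|[Q_j,U]\|\le\xi$ for all $j$. Then, for every integer $p\ge1$,*
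$$|V_i(u)-V_i(u')|\le28K\big(\alpha+k/\sqrt p+p^{2k}\xi\big).\tag{9}$$

*Proof* The matrix $S=U^\top U$ is symmetric and unitary. Its real and imaginary parts are therefore commuting real symmetric matrices. Hence $S=\exp(\mathrm i\Theta)$ for a real symmetric block diagonal $\Theta$ with spectrum in $[0,2\pi)$. Since $\bar U=US^{-1}$, the unitary matrix $Y=U\exp(-\mathrm i\Theta/2)$ is real.

Let $E(\mathcal I)$ be the spectral projector of $\Theta$ for an interval $\mathcal I$. For $t\in\mathcal I_*=[\pi/2,3\pi/2)$, put
$$\Theta_t=\Theta-2\pi E([t,2\pi)),\qquad Y_t=U\exp(-\mathrm i\Theta_t/2)=Y\big(I-2E([t,2\pi))\big).$$
Each $Y_t$ is real, orthogonal, and block diagonal, so it maps each $\mathcal B_l$ onto itself.

Since $u$ and $u'$ are real, $|Su-u|=|Uu-\bar Uu|\le2\alpha$. We have $\exp(\mathrm i\Theta_t)=S$, and the spectrum of $\Theta_t$ lies in $[-3\pi/2,3\pi/2]$. On this interval,
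$$|\exp(-\mathrm i\vartheta/2)-1|=\frac{|\exp(\mathrm i\vartheta)-1|}{2\cos(\vartheta/4)}\le\tfrac32|\exp(\mathrm i\vartheta)-1|.$$
On $\mathcal I_*$, we have $|\exp(\mathrm i\vartheta)-1|\ge\sqrt2$. It follows that
$$|E(\mathcal I_*)u|\le4\alpha,\qquad|Y_tu-u'|\le4\alpha\quad(t\in\mathcal I_*).\tag{10}$$

For $i\le l\le k$, let $\beta_l=4\alpha+2(l-i)/\sqrt p$. Call $v,v'\in\mathcal U_l$ *linked on level $l$* if some half-open interval $\mathcal I\subseteq\mathcal I_*$ of length $\pi p^{i-l}$ satisfies
$$|E(\mathcal I)v|\le\beta_l,\qquad|Y_tv-v'|\le\beta_l\quad(t\in\mathcal I).$$
By (10), $u$ and $u'$ are linked on level $i$.

*Linked pairs can be extended from either side.* Let $v,v'$ be linked on level $l<k$, and split $\mathcal I$ into $p$ equal half-open parts. Given $x\in\mathcal B_{l+1}$, one part $\mathcal I'$ has $|E(\mathcal I')x|\le1/\sqrt p$. Fix $t'\in\mathcal I'$ and set $x'=Y_{t'}x$. For all $t\in\mathcal I'$,
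$$|Y_tx-x'|\le2|E(\mathcal I')x|\le2/\sqrt p.$$
Thus $v+x$ and $v'+x'$ are linked on level $l+1$. If $x'$ is given instead, choose $\mathcal I'$ with $|E(\mathcal I')Y^\top x'|\le1/\sqrt p$ and set $x=Y_{t'}^\top x'$. Then $|E(\mathcal I')x|\le1/\sqrt p$, and the same conclusion follows.

*Linked pairs on level $k$ have close values.* Let $v,v'$ be linked on level $k$ by $\mathcal I$, and write $\beta=\beta_k$. The length of $\mathcal I$ is at least $\pi p^{-k}$. Quintic Hermite interpolation on $\mathcal I$ gives a $C^2$ function $\chi:[0,2\pi]\to[-1,1]$ that equals $1$ to the left of $\mathcal I$ and $-1$ to its right, with $|\chi'|\le2p^k$ and $|\chi''|\le2p^{2k}$.

The function $\omega(\vartheta)=\exp(-\mathrm i\vartheta/2)\chi(\vartheta)$ extends to a $2\pi$-periodic $C^2$ function with $|\omega''|\le\frac{17}4p^{2k}$. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients satisfy
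$$\sum_{l\in\mathbb Z}|l||\hat\omega_l|\le2\max|\omega''|\le\tfrac{17}2p^{2k}.$$
Consider the real contraction
$$Z=Y\chi(\Theta)=U\sum_{l\in\mathbb Z}\hat\omega_lS^l.$$
Since $Q_j$ is symmetric, $\|[Q_j,U^\top]\|\le\xi$, and so $\|[Q_j,S^l]\|\le2|l|\xi$. Hence $\|[Q_j,Z]\|\le18p^{2k}\xi$.

For $t\in\mathcal I$, we have $|Zv-Y_tv|\le2|E(\mathcal I)v|$, which gives $|Zv-v'|\le3\beta$. Also, $Z^\top Z=\chi(\Theta)^2$ gives $|Z^\top Zv-v|\le\beta$. From
$$(Zv)^\top Q_jZv=(Z^\top Zv)^\top Q_jv+(Zv)^\top[Q_j,Z]v$$
we conclude that
$$|q_j(v')-q_j(v)|\le7\sqrt K\beta+18Kp^{2k}\xi.$$
This is at most the right-hand side of (9). By Assumption 2, the same bound holds for $|V_k(v)-V_k(v')|$.

Suppose the bound holds for $V_{l+1}$ at all pairs linked on level $l+1$, and let $v,v'$ be linked on level $l$. By the extension property, each value $V_{l+1}(v+x)$ is within the bound of some value $V_{l+1}(v'+x')$, and conversely. The minima of the two sets of values are therefore within the bound, and so are the maxima. Backward induction proves (9). □

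**Locality and finite termination.** The three lemmas combine as follows.

**Theorem 3.1** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1/2$, and let $d=d(k,\varepsilon)$ be given by (4). If $u,u'\in\mathcal U_i$ satisfy*
$$|u^\top A_wu-u'^\top A_wu'|\le s^{-d}\quad\text{for all }|w|\le d,$$
*then $|V_i(u)-V_i(u')|\le\varepsilon$.*

*Proof* Let $p=\lceil(150K^2/\varepsilon)^2\rceil$, $L=p^{2k+3}$, and $\gamma=1/p$, so that $d=3L^2$. Lemma 3.4 gives (5) with $\eta=20K^2/L\le\gamma$. The empty word gives $|u|^2\le|u'|^2+\eta$. By Lemma 3.5, we may apply Lemma 3.6 with $\alpha=\sqrt{5K/p}$ and $\xi=80K^2p^{-2k-1}$. Each of the three terms $\sqrt{5K/p}$, $k/\sqrt p$, and $80K^2/p$ is at most $\varepsilon/(84K)$. □

We can now prove the main result.

**Theorem 3.2** *Let $k\ge2$, $0<\varepsilon\le1/2$, and let Assumptions 1 and 2 hold. There is a constant $c=c(k,m)$, independent of $n_1,\dots,n_k$, such that the discretization procedure has the following properties.*

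1. *Its rules do not depend on $F$ or on the $\operatorname{opt}_i$, and*
$$|\mathcal R_k|\le\varepsilon^{-c},\qquad|\mathcal R_{k-1}|\le\exp(\varepsilon^{-c}),\qquad|\mathcal R_i|\le\exp\exp(\varepsilon^{-c})\quad(i\le k-2).$$
2. *For all $u\in\mathcal U_{i-1}$ and $x\in\mathcal B_i$, there is $\hat x\in\mathcal D_i(u)$ such that $V_i$ and all $q_j$ differ by at most $\varepsilon/k$ between $u+x$ and $u+\hat x$.*
3. *For $0\le i\le k$, it holds that $|\hat V_i-V_i|\le\varepsilon$ on $\mathcal U_i$.*
4. *The rules and $\hat V_0(e)$ are computed in time $H\cdot\mathrm{poly}$ with at most $H$ evaluations of $F$ and comparisons of its values. Here $H=\exp(\varepsilon^{-c})$ for $k=2$, and $H=\exp\exp(\varepsilon^{-c})$ for $k\ge3$.*

*Proof* Lemma 3.2 turns a test with $M$ matrices and tolerance $\delta$ into $(KM/\delta)^{O(M^2)}$ rules. On level $k$, we have $M=m$ and $\delta=\varepsilon/k$. On level $k-1$, both $M$ and $1/\delta$ are polynomial in $1/\varepsilon$ by Lemma 3.3. On the other levels, $M\le s^{d+1}$ and $\delta=s^{-d}$ with $d=(K/\varepsilon)^{O(k)}$, which gives $\exp(s^{O(d)})$ rules. This proves the first claim.

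All pairs used are $(\varepsilon/k)$-tests, by Lemma 3.3 and Theorem 3.1. Lemma 3.2 thus gives the second claim. In particular, $\mathcal D_i(u)$ is a nonempty subset of $\mathcal B_i$, and restricting $\operatorname{opt}_i$ to it changes the optimum of $V_i(u+\cdot)$ by at most $\varepsilon/k$. Backward induction gives $|\hat V_i-V_i|\le(k-i)\varepsilon/k$, which is the third claim.

The rules are computed within the time bounds of Lemmas 3.2 and 3.3. The enumeration in (DP) has at most $\prod_i|\mathcal R_i|$ leaves, each reached by $k$ rational matrix-vector products. Enlarging $c$ proves the last claim. □

**Theorem 3.3** *Let (ESIP) satisfy Assumption 1. In every iteration of Algorithm 1,*
$$f_{3\varepsilon}-\varepsilon\le LBD\le f^*\le UBD\le f_{-4\varepsilon}+\varepsilon,\tag{11}$$
*and $x^*$ is feasible whenever $UBD<\infty$. If some $\bar\varepsilon\in(0,1/2]$ satisfies*
$$f_{3\bar\varepsilon}=\infty\qquad\text{or}\qquad f_{-4\bar\varepsilon}-f_{3\bar\varepsilon}+2\bar\varepsilon\le\varepsilon^f,\tag{12}$$
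*then the algorithm stops in time $\exp\exp(\bar\varepsilon^{-c})\cdot\mathrm{poly}$, with $c$ depending only on $m$. It either proves infeasibility or returns a feasible, $\varepsilon^f$-optimal point. Under Assumption 3, such an $\bar\varepsilon$ exists.*

*Proof* By Theorem 3.2, $|\hat G-G|\le\varepsilon$. Moreover, each $x\in\mathcal B_1$ has a representative $\hat x\in\mathcal D_1(e)$ with
$$f(\hat x)\le f(x)+\varepsilon,\qquad\hat G(\hat x)\le G(x)+2\varepsilon.$$
Applying this to the minimizers defining $f_0$ and $f_{-4\varepsilon}$, when they exist, gives $LBD\le f_0\le f^*$ and $UBD\le f_{-4\varepsilon}+\varepsilon$. Every point admitted in Line 4 has $G\le3\varepsilon$. Every point admitted in Line 6 has $G<0$ and is feasible by Proposition 2.1. This proves (11).

By monotonicity of $f_t$, condition (12) remains true when $\bar\varepsilon$ decreases. By (11), the algorithm stops at the latest in the first iteration with $\varepsilon\le\bar\varepsilon$. Theorem 3.2 gives the running time.

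Let Assumption 3 hold. If $f_0=\infty$, then $\min G>0$, so $f_{3\varepsilon}=\infty$ for small $\varepsilon$. Otherwise, $f_{-4\varepsilon}\le f(x^S)<f_0+\varepsilon^f$ for small $\varepsilon$, while $f_{3\varepsilon}\to f_0$. In both cases, (12) holds for small $\bar\varepsilon$. □

The number $\bar\varepsilon$ depends on the instance. It measures the sensitivity of the optimal value to shifts of the constraints, and the algorithm does not need to know it.

## 4 Lower Complexity Bounds

We show that the exponentials in Theorem 3.2 are necessary. The hard instances use the max-min-max feasibility measure of [2] with nine normalized quadratic functions:
$$\Psi_2=\max_{|y|\le1}\min_{|z|\le1}\max_{j\le9}q_j(y,z),\qquad\Psi_3=\min_{|x|\le1}\max_{|y|\le1}\min_{|z|\le1}\max_{j\le9}q_j(x,y,z).$$
The *gap problem* for $\Psi_k$ is to distinguish $\Psi_k\le0$ from $\Psi_k\ge\varepsilon$. We use the following consequence of the ETH [15]: satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided deterministically in time $2^{o(\nu)}$.

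We first show that nine functions let the last level choose among many alternatives.

**Lemma 4.1** *Let $k\in\{2,3\}$. For a history $v$ of the first $k-1$ levels, let*
$$\psi(v)=\min_{1\le i\le N}\ \max_{1\le l\le3}v^\top R_{il}v,$$
*where the $R_{il}$ are rational, symmetric, and of norm at most one. In polynomial time, one can construct a last level and nine normalized quadratic functions such that $\rho(v)=\min_{|z|\le1}\max_jq_j(v,z)$ has the following properties. If $\psi(v)\le0$, then $\rho(v)\le0$. If $\psi(v)\ge\zeta$ with $0<\zeta\le1$, then $\rho(v)=\Omega(\zeta^2/N^5)$.*

*Proof* Let $z$ consist of scalars $t,a_1,\dots,a_N$ and vectors $z_1,\dots,z_N$ of the same length as $v$. With $w_i=2(|z_i|^2+a_i^2)$, consider the nine functions
$$\pm\Big(\sum_iw_i-1\Big),\qquad\pm\Big(\sum_i\frac iNw_i-2t\Big),\qquad\sum_i\frac{i^2}{N^2}w_i-4t^2,$$
$$\Big|\sum_iz_i-\frac v3\Big|^2,\qquad\sum_iz_i^\top R_{il}z_i\quad(l=1,2,3).$$
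Their matrices have norm $O(N)$. The $q_j$ are obtained by dividing by a common bound of this order.

Suppose that $\psi(v)\le0$, with the minimum attained at $i$. Set $z_i=v/3$ and $t=i/(2N)$, choose $a_i$ so that $w_i=1$, and set all other entries to zero. This is possible because $|v|^2\le3$. Then $|z|^2\le3/4$, and all nine functions are nonpositive.

Conversely, suppose that $|z|\le1$ and that all nine unscaled functions are at most $\omega\in(0,1]$. Expanding the square gives
$$\sum_i(i/N-2t)^2w_i\le9\omega.$$
Let $i^*$ be an index nearest to $2tN$. Every other index has $|i/N-2t|\ge1/(2N)$. Hence $\sum_{i\ne i^*}|z_i|^2\le18N^2\omega$, and
$$|z_{i^*}-v/3|\le\sqrt\omega+\sqrt{18N^3\omega}\le6N^2\sqrt\omega.$$
For each $l$, it follows that
$$\tfrac19v^\top R_{i^*l}v\le\omega+18N^2\omega+12N^2\sqrt\omega\le31N^2\sqrt\omega.$$
Thus $\psi(v)\ge\zeta$ forces $\omega\ge\zeta^2/(279N^2)^2$. Scaling costs another factor $O(N)$. □

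**Theorem 4.1** *The gap problem for $\Psi_2$ is NP-hard, even if $1/\varepsilon$ is polynomially bounded in the input length. Under the ETH, no deterministic algorithm solves*

1. *the gap problem for $\Psi_2$ in time $\exp(\varepsilon^{-1/50})\cdot\mathrm{poly}$, or*
2. *the gap problem for $\Psi_3$ in time $\exp\exp(\varepsilon^{-1/50})\cdot\mathrm{poly}$.*

*Proof* Consider a 3-CNF formula with $\nu$ variables and at most $8\nu^3$ clauses.

*Two levels.* Let $y\in\mathbb R^\nu$, and represent the two literals of variable $j$ by $\pm y_j$. Let $\psi$ be the minimum over the clauses of the maximum over their three literals. If the formula is satisfiable, a vector with entries $\pm1/\nu$ gives $\psi=1/\nu$. If it is unsatisfiable, then $\psi\le0$ everywhere. Lemma 4.1 yields an instance of polynomial size with $\varepsilon=\Omega(\nu^{-17})$. This proves NP-hardness and the first claim.

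*Three levels.* Let $L=\lceil\log_2(8\nu^3)\rceil$. Repeat clauses so that they are indexed by the strings $\sigma\in\{0,1\}^L$. Split the Boolean variables into $L$ groups of size at most $\lceil\nu/L\rceil$. As is common in parameterized reductions, $x$ has one coordinate for each group and each assignment of that group. Thus $n_1=2^{O(\nu/\log\nu)}$.

For a literal $\ell$, define a diagonal matrix $Z_\ell$. On the coordinates of the group containing its variable, the entry is $1$ if the assignment satisfies $\ell$ and $-1$ otherwise. All other entries are zero. Note that $Z_{\neg\ell}=-Z_\ell$.

The medial level will select a clause one bit at a time. Let $y=(y_0,\dots,y_L)$, where each $y_j$ has one block in $\mathbb R^{n_1}$ for each string $\sigma$. Write $e_\sigma\otimes x$ for the vector with $x$ in block $\sigma$ and zeros elsewhere. Let $X_j$ permute the blocks by flipping bit $j$. For $l=1,2,3$, let $W_l$ act on block $\sigma$ as $Z_\ell$, where $\ell$ is literal $l$ of clause $\sigma$.

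Put $a=1/(L+1)$ and $\xi=a^4/4$. Define $\psi(x,y)$ as one quarter of the minimum of the following $L+4$ expressions:
$$\xi^2-|y_0-a\,e_{0\cdots0}\otimes x|^2,$$
$$\max\big\{\xi^2-|y_j-y_{j-1}|^2,\ \xi^2-|y_j-X_jy_{j-1}|^2\big\}\qquad(j=1,\dots,L),$$
$$\xi^2-y_L^\top W_ly_L\qquad(l=1,2,3).$$
After repeating entries in the maxima, $\psi$ has the form required in Lemma 4.1, with $N=L+4$.

Suppose the formula is unsatisfiable, and let $|x|\le1$. Declare a variable true exactly when its positive literal has $x^\top Z_\ell x>0$. Some clause $\sigma$ is false, and all its literals have $x^\top Z_\ell x\le0$. Set
$$y_j=a\,e_{\sigma_1\cdots\sigma_j0\cdots0}\otimes x\qquad(j=0,\dots,L).$$
Then $|y|\le1$ and $\psi(x,y)\ge\xi^2/4$. By Lemma 4.1, $\Psi_3\ge\varepsilon$ for some $\varepsilon=\Omega(L^{-21})$.

Suppose the formula is satisfiable. Let $x$ have the entry $L^{-1/2}$ at the $L$ coordinates given by a satisfying assignment, and zeros elsewhere. Every true literal then has $x^\top Z_\ell x=1/L\ge a$. Assume that $\psi(x,y)>0$ for some $|y|\le1$. The first $L+1$ expressions and the orthogonality of the $X_j$ give a string $\sigma$ with
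$$|y_L-a\,e_\sigma\otimes x|\le(L+1)\xi=a^3/4.$$
If literal $l$ of clause $\sigma$ is true, then $y_L^\top W_ly_L\ge a^3-a^3/2>\xi^2$. This contradicts $\psi(x,y)>0$. Hence $\psi(x,\cdot)\le0$, and $\Psi_3\le0$.

The instance is constructed in time $2^{O(\nu/\log\nu)}$, and $\varepsilon^{-1/50}=o(\log\nu)$. An algorithm as in the second claim would therefore decide satisfiability in time $2^{o(\nu)}$. □

Adding levels that do not enter any function extends the second claim to every $k\ge3$.

The claim also applies to the task in Theorem 3.3. Take $f=0$, $\varepsilon^f=1$, and $g_j=(q_j-\varepsilon/2)/2$. Then $\min G\le-\varepsilon/4$ or $\min G\ge\varepsilon/4$, so (12) holds with $\bar\varepsilon=\varepsilon/16$. Deciding feasibility of this ESIP solves the gap problem. Under the ETH, the doubly exponential dependence on $\bar\varepsilon$ is thus necessary as well.

## 5 Conclusions

For a fixed number of quadratic functions on ellipsoidal host sets, existence-constrained and nested min-max programs admit discretizations whose size is independent of the number of variables. These discretizations consist of affine decision rules, since points do not suffice. For each fixed number of levels and each fixed relative tolerance, they give an algorithm that is polynomial in the input length and requires no convexity. Under the ETH, the dependence on the tolerance has exactly one exponential for two levels and exactly two for any larger fixed number of levels.

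Two questions remain. First, the exponent in (4) grows linearly with $k$, because Lemma 3.6 shrinks an interval on each level. We do not know whether this is necessary. Second, the algorithm enumerates all rules in advance. Generating them only as needed, as [1] does with points, may lead to a practical method, and it would be useful to know whether such a method can retain a dimension-free guarantee.
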